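# Learning to Cache Against a Clairvoyant

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret caching policies compete with the best static configuration, a benchmark that earns almost nothing when content is short-lived. This paper determines the regret against a clairvoyant scheduler in the style of Belady, for single caches and for bipartite networks. Suppose each user reaches at most $d$ caches and the clairvoyant has hit ratio $x$. The best long-run hit ratio that can be guaranteed online, over all such networks and with the same capacities as the clairvoyant, is exactly

$$F_d(x)=x+(d-x)\ln(1-x/d).$$

Hence the minimax regret per request is $1/e$ for $d=1$ and $(d-1)\ln\frac{d}{d-1}$ for $d\ge2$. The lower bound allows coding, coordination and free prefetching. The minimax regret is attained by caches that never communicate and, as capacities grow, by caches that store only whole files.

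## I. Introduction

We ask how much a caching system loses because it cannot see the future: *if a scheduler that knows all requests achieves hit ratio $x$, what can an online policy guarantee with the same caches?* The answer is a closed formula that involves neither the library size, nor the capacities, nor the number of caches.

### A. Background and Related Work

Paschos, Destounis, Vigneri and Iosifidis [1] sought a policy that works under every request model. They measured regret against the best static configuration. They proved that Online Gradient Ascent (OGA) has regret $O(\sqrt{CT})$ for capacity $C$ and horizon $T$, and extended it to the Bipartite Subgradient Algorithm (BSA) for femtocaching networks [2]. Later work improved the bounds and running times [3]–[6]. However, the static benchmark is weak for the non-stationary traffic that motivates these policies. If each file is popular only briefly, every static configuration has vanishing hit ratio, and even an empty cache has no regret.

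System designers instead compare with Belady's offline rule MIN [7], and have asked how much of its advantage comes from foresight alone [8]. Competitive analysis gives a partial answer. The optimal ratio of misses is $C$ for deterministic policies [9] and $H_C\approx\ln C$ for randomized ones [10], [11]. For $C=10^6$, the latter says nothing once MIN misses 7% of the requests. Dynamic regret bounds [12] are linear in $T$ here, because the clairvoyant may move in a constant fraction of the slots.

The closest earlier estimate is implicit in the phase analysis of the marking algorithm [10], [13]. If MIN has miss ratio $m\le1/2$, that analysis gives a long-run miss ratio of at most $2m\ln\frac{e}{2m}$. It guarantees no hits when $m\ge1/2$. For networks, we know of no tight guarantee against a clairvoyant, whether for BSA or for the LRU variants of [14], [15].

### B. Methodology and Contributions

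We keep the request and utility model of [1] and strengthen the benchmark. The obstacle in a network is that the hits of different caches cannot be added, since they may fall on the same requests. We overcome it with a single-cache *overlap inequality*: for every set of requests that a clairvoyant could serve, our policy scores many hits *within that set*. Our contributions are as follows.

- *Exact regret in networks:* Independent caches achieve $F_d$ on every network of degree $d$, for arbitrary capacities and utilities (Theorem 4). A new request process shows that no policy guarantees more (Theorem 5).

- *Exact regret of one cache:* The optimal guarantee on the miss ratio is $m\ln(e/m)$ (Theorems 1 and 2). If the clairvoyant hits 90% of the requests, we guarantee about 67%, against about 48% from the estimate above.

- *Whole files:* A noisy version of LRU meets this guarantee against MIN at every cache size, up to one request in total (Theorem 3).

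- *A universal policy:* One policy attains the entire curve without knowing $x$ and keeps the static regret order of [1] (Theorem 6).

Several ingredients have precedents. Decaying credits come from GreedyDual [13]. Their exponential form comes from primal-dual paging [16] and randomized ski rental [17]. Perturbed scores follow [18], and MIN under uniform requests was studied in [19].

## II. System Model

We begin with a library $\mathcal N=\{1,\dots,N\}$ of equal-size files and one cache of integer capacity $C$. In slot $t$ the cache holds

$$y_t\in\mathcal Y=\Big\{y\in[0,1]^N:\ \sum_n y^n\le C\Big\}.$$

File $n_t$ is then requested, and the utility is $f_t(y_t)=w^{n_t}y_t^{n_t}$, where $w^n\in[0,1]$. The case $w\equiv1$ is hit ratio maximization.

A *policy* $\sigma$ chooses $y_t$ from past requests, possibly at random. It is *whole-file* if $y_t\in\{0,1\}^N$. The request sequence is arbitrary but does not depend on the policy's random choices.

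**Definition 1 (Reactive Schedule).** A schedule $y_1,\dots,y_T\in\mathcal Y$ is *reactive* if $y_1=0$ and $y_{t+1}^n\le y_t^n$ for all $n\ne n_t$.

LRU, LFU, OGA and MIN are all reactive when started empty. Write

$$u(\sigma)=\frac1T\,\mathbb E\sum_{t}f_t(y_t(\sigma)),\qquad u^*=\max_{\bar y\text{ reactive}}\ \frac1T\sum_t f_t(\bar y_t).$$

The maximizer $\bar y$, the *clairvoyant*, knows the whole sequence. For $w\equiv1$ it is at least as good as MIN, which must admit every requested file. The *regret* $R_T(\sigma)$ is the supremum of $T(u^*-u(\sigma))$ over libraries, utilities and request sequences. Our policies are reactive, while our lower bounds apply to all policies.

Throughout, $s(q)=-\ln(1-q)$ and $F=F_1$. For real $d\ge1$ we have $F_d(x)=dF(x/d)$, and

$$F_d(x)=s(q)\,x-d\big(s(q)-q\big)\quad\text{at } q=x/d. \tag{1}$$

**Regret of Standard Policies.** Against this benchmark, familiar policies can lose almost everything.

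**Proposition 1.** *Every deterministic whole-file policy, including LRU and LFU, has $R_T\ge\frac{C}{C+1}T-C$. OGA, started empty with a step $\eta=\eta(T)\to0$, has $R_T/T\to1$.*

*Proof.* Let $w\equiv1$. For the first claim, use $C+1$ files and always request one that is absent. The clairvoyant admits and keeps the $C$ most requested files.

For the second, request each file $b=\lceil\eta^{-1/2}\rceil$ times in a row and never again. Then $u^*\ge1-1/b-1/T$. OGA raises a coordinate by at most $\eta$ per request, so $u\le b\eta\to0$. ∎

## III. Regret Lower Bound

**Theorem 1 (Regret Lower Bound).** *Let $w\equiv1$, $x\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $C$ there is a library such that, for all sufficiently large $T$, every policy has a request sequence with*

$$u^*\ge x\qquad\text{and}\qquad u(\sigma)\le F(x)+\varepsilon.$$

As in [1], the adversary uses i.i.d. requests, under which no configuration is better than any other full one. The clairvoyant exploits short gaps between repeated requests. We state this for several caches, as Section V will need.

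**Lemma 1.** *Fix $q\in(0,1)$, $\gamma>F(q)$ and an integer $M\ge1$. Put $N=\lfloor C/\gamma\rfloor$ and $L=\lceil s(q)NM\rceil$. Consider $M$ caches of capacity $C$, where request $n_t$ goes to cache $j_t$ and the pairs $(n_t,j_t)$ are i.i.d. uniform. Call slot $t$* recent *if its pair also occurs in the $L$ preceding slots.*

*There is a reactive whole-file schedule that misses at most $\delta_CT$ recent slots in expectation, where $\delta_C$ does not depend on $T$ and tends to $0$ as $C\to\infty$.*

*Proof.* Extend the i.i.d. sequence to all integer times. Say that cache $j$ *wants* file $n$ in slot $t$ if $(n,j)$ occurs at times $a<t\le b$ with $b-a\le L$. Let $W_{t,j}$ be the number of wanted files.

After slot $t$, cache $j_t$ stores $n_t$ if and only if it wants $n_t$ in slot $t+1$ and $W_{t+1,j_t}\le C$. It then retains the file until the pair recurs. Every stored file is wanted, so the capacity holds after each admission and hence at all times. Each missed recent slot is caused by a distinct earlier slot $t$ with $W_{t+1,j_t}>C$. We may therefore take $\delta_C=M\,\mathbb P(W_{t,j}>C)$.

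Let $p=1/(NM)$. Summing over the length $k$ of the gap that covers $t$ gives

$$\frac{\mathbb EW_{t,j}}{N}=\sum_{k=1}^{L}kp^2(1-p)^{k-1}\ \longrightarrow\ \int_0^{s(q)}re^{-r}\,dr=F(q)<\gamma .$$

The variable $W_{t,j}$ depends on $2L$ independent slots, and changing one slot changes it by at most 2. By the Efron–Stein inequality its variance is at most $4L=O(N)$. Chebyshev's inequality gives $\delta_C=O(1/N)$. ∎

*Proof of Theorem 1.* Choose $q\in(x,1)$ and $\gamma$ with $F(q)<\gamma<F(x)+\varepsilon/2$, and apply Lemma 1 with $M=1$. Each request is uniform and independent of the configuration, so the mean of $u(\sigma)$ over sequences is at most $C/N\to\gamma$.

A slot $t>L$ is recent with probability $1-(1-1/N)^L\ge q$, and these events are $L$-dependent. By the law of large numbers and Markov's inequality, $\mathbb P(u^*\ge x)$ is arbitrarily close to 1 when first $C$ and then $T$ are large. Conditioned on $u^*\ge x$, the mean of $u(\sigma)$ is at most

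$$\frac{C/N}{\mathbb P(u^*\ge x)}\le F(x)+\varepsilon.$$

Some sequence therefore satisfies both inequalities. ∎

The theorem also holds with MIN as the benchmark. Apply Lemma 1 with capacity $C-1$, and use the remaining space for the last requested file.

## IV. The Exponential Credit Algorithm

### A. Algorithm Design and Properties

**Definition 2 (ECA).** The *Exponential Credit Algorithm* keeps a credit $c^n\ge0$ for each file, initially zero, and caches the fraction $y^n=1-e^{-c^n}$. Given an admission level $q_t\in[0,1)$, it performs two steps after request $n_t$:

1. Set $c^{n_t}\leftarrow s_t:=s(q_t)$.
2. Set $c^n\leftarrow(c^n-\rho_t)^+$ for all $n$, with the smallest $\rho_t\ge0$ that makes $\sum_ny^n\le C$.

We write ECA($q$) when $q_t\equiv q$. The policy is reactive and ignores the utilities.

A *plan* is a vector $z$ with $0\le z_t\le\bar y_t^{n_t}$ for some reactive schedule $\bar y$. It selects any part of what that schedule serves. Let $t^+$ be the next slot in which $n_t$ is requested. The *keep label* of slot $t$ is $k_t=z_{t^+}$, or $0$ if there is no next request.

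A plan vanishes at first requests. Also, $\bar y$ holds at least $k_t$ of file $n_t$ in slots $t+1,\dots,t^+$. Hence

$$\sum_tk_t=\sum_tz_t,\qquad \sum_{t:\,t\le\tau<t^+}k_t\le C\quad\text{for every }\tau. \tag{2}$$

**Theorem 2 (Overlap Inequality).** *For every request sequence and every plan $z$, ECA satisfies*

$$\sum_tz_t\,y_t^{n_t}\ \ge\ \sum_t\big[q_t-(1-k_t)s_t\big].$$

*In particular, for ECA($q$) and $s=s(q)$,*

$$\sum_tz_t\,y_t^{n_t}\ \ge\ s\sum_tz_t-(s-q)T. \tag{3}$$

*Proof.* Let $\phi(c)=c-(1-e^{-c})\ge0$ and $\Phi=\sum_n\phi(c^n)$. Let $b_t$ be the credit of $n_t$ when request $t$ arrives.

Step 1 changes $\Phi$ by $(s_t-q_t)-\phi(b_t)$. View step 2 as lowering all positive credits at unit speed for time $\rho_t$. Since $\phi'(c^n)=y^n$, the potential falls at a rate equal to the occupancy, which is at least $C$ until the step ends. As $\Phi$ starts at zero and stays nonnegative,

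$$C\sum_t\rho_t+\sum_t\phi(b_t)\le\sum_t(s_t-q_t). \tag{4}$$

Next, $b_{t^+}\ge s_t-\sum_{t\le\tau<t^+}\rho_\tau$. Multiplying by $k_t$, summing and using (2), we get

$$\sum_tz_tb_t\ge\sum_tk_ts_t-C\sum_t\rho_t. \tag{5}$$

Finally, $z_ty_t^{n_t}=z_t(b_t-\phi(b_t))\ge z_tb_t-\phi(b_t)$. Sum this over $t$ and apply (5) and (4). ∎

**Corollary 1 (Regret of Online Caching).** *For all $C$ and $T$, ECA($q$) has $u\ge su^*-(s-q)$. Thus $q=u^*$ gives $u\ge F(u^*)$, and $q=1-1/e$ gives $R_T\le T/e$. Moreover,*

$$\lim_{C\to\infty}\ \liminf_{T\to\infty}\ \inf_\sigma\frac{R_T(\sigma)}T=\frac1e .$$

*Proof.* Apply (3) to the plan $z_t=w^{n_t}\bar y_t^{n_t}$, with $\bar y$ the clairvoyant. It has $\sum_tz_t=Tu^*$ and $z_t\le w^{n_t}$. For the lower bound, use Theorem 1 with $x=1-1/e$, where $x-F(x)=1/e$. ∎

### B. Whole-File Algorithm

A rounding that loses a constant factor would destroy these sharp bounds. We therefore design a whole-file policy directly.

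**Definition 3 (NLRU).** *Noisy LRU* has a parameter $q\in(0,1)$, and we put $s=s(q)$. Add $D\ge C+\max\{C^2,C/s\}$ dummy files, which are never requested and represent empty space.

Each file has a stamp $v^n$, initially $0$ for dummies and $-\infty$ otherwise. It also draws, once, an independent exponential variable $\xi^n$ of mean 1. The cache holds the $C$ files with the largest *scores* $v^n-\xi^n$.

Let $V_0=0$. After request $n_t$, let $Z_t$ be the $C$-th largest score among the other files, and set

$$V_t=\max\big\{V_{t-1},\ s+\ln\mathbb Ee^{Z_t}\big\},\qquad v^{n_t}\leftarrow V_t .$$

The expectation is over the noise, so the stamps are deterministic functions of the requests. Only the requested file's score rises, so NLRU is reactive. Since $\mathbb P(e^{Z_t}>a)$ is piecewise polynomial in $a$, each update takes polynomially many arithmetic operations.

**Theorem 3 (Overlap Inequality for Whole Files).** *Suppose the plan $z$ satisfies*

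$$\sum_{t:\,t<\tau<t^+}k_t\le C-1\quad\text{for every }\tau. \tag{6}$$

*Then NLRU satisfies*

$$\mathbb E\sum_tz_t\,y_t^{n_t}\ \ge\ s\sum_tz_t-(s-q)T-1 .$$

The hits of MIN satisfy (6), because after slot $\tau$ MIN holds $n_\tau$ and at most $C-1$ other files. So if MIN has hit ratio $x>0$, NLRU with $q=x$ has hit ratio at least $F(x)-1/T$, *for every $C$*. By (2), condition (6) also holds for $(1-1/C)z$, whatever the plan $z$.

The proof needs two facts about order statistics. Consider a finite family of at least $C$ files with finite stamps. Let $A(r)$ count its stamps above $r$, and let $K(r)$ count its scores above $r$.

**Lemma 2.** *The $j$-th largest score has density $g_j(r)=(A(r)-j+1)\,\mathbb P(K(r)=j-1)$.*

*Proof.* The score of file $n$ has density $\mathbf 1\{v^n>r\}\,\mathbb P(v^n-\xi^n\le r)$. By independence,

$$g_j(r)=\sum_{n:\,v^n>r}\mathbb P\big(v^n-\xi^n\le r,\ K(r)=j-1\big).$$

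When $K(r)=j-1$, exactly $A(r)-j+1$ of the files in this sum have score at most $r$. ∎

**Lemma 3.** *Suppose all stamps in the family are at most $V$. Let $Z$ be its $C$-th largest score, and let $Q$ be the $C$-th largest score after adding one file with stamp $V$. Then $\mathbb EQ\ge\ln\mathbb Ee^Z$.*

Jensen's inequality gives $\mathbb EZ\le\ln\mathbb Ee^Z$. The lemma says that one extra file makes up the whole difference.

*Proof.* Shift the stamps so that $V=0$, and put $\alpha=\mathbb Ee^Z$. Let $Y$ be the $(C-1)$-th largest score in the family, with $Y=0$ if $C=1$. Then $Q=\min\{Y,\max\{Z,-\xi\}\}$, where $\xi$ is the new file's noise. Hence $\mathbb E[Q\mid Y,Z]=Y-e^Y+e^Z$. Using $\ln a\le a-1$ with $a=\alpha e^{-Y}$, we obtain

$$\ln\alpha-\mathbb EQ\ \le\ \mathbb E\big[(e^{-Y}-1)(\alpha-e^Y)\big]. \tag{7}$$

This settles $C=1$, so let $C\ge2$.

Let $r_0\le0$ be the $C$-th largest stamp in the family. Almost surely $Z<r_0$, so $\ln\alpha<r_0$. For $r<r_0$ define

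$$\omega_n(r)=\frac{(e^{v^n}-e^r)^+}{1-e^r},$$

which is nonincreasing in $r$ because $v^n\le0$. The odds that score $n$ exceeds $r$ are $(e^{-r}-1)\,\omega_n(r)$. With $S_j$ the $j$-th elementary symmetric polynomial, it follows that

$$\mathbb P(K(r)=j)=\mathbb P(K(r)=0)\,(e^{-r}-1)^j\,S_j(\omega(r)).$$

Lemma 2 now gives, for $r<r_0$,

$$\psi(r):=\frac{(e^{-r}-1)\,g_{C-1}(r)}{g_C(r)}=\frac{A(r)-C+2}{A(r)-C+1}\cdot\frac{S_{C-2}(\omega(r))}{S_{C-1}(\omega(r))}.$$

We claim that $\psi$ is nondecreasing. The first factor is, since $A(r)\ge C$ is nonincreasing. The derivative of the second factor in $\omega_n$ has the sign of $S_{C-3}S_{C-1}-S_{C-2}^2$, evaluated on the other coordinates with $S_{-1}=0$. This is nonpositive by Newton's inequalities. As each $\omega_n$ is nonincreasing in $r$, the claim follows.

Consequently $\psi(r)(\alpha-e^r)\le\psi(\ln\alpha)(\alpha-e^r)$ for all $r<r_0$. The range $Y\ge r_0$ contributes a nonpositive amount to (7). The right side of (7) is therefore at most

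$$\psi(\ln\alpha)\int_{-\infty}^{r_0}g_C(r)(\alpha-e^r)\,dr=0. \qquad ∎$$

*Proof of Theorem 3.* Let $Q_t$ be the $C$-th largest score after slot $t$, and put $\rho_t=\mathbb E[Q_t-Q_{t-1}]\ge0$. At that moment, let $\pi^n$ be the probability that file $n$ is cached, and define its credit as $c^n=\mathbb E(v^n-Q_t)^+$. Put $\Phi_t=\sum_n(c^n-\pi^n)$, including the dummies.

Initially $-\mathbb EQ_0=\sum_{i=0}^{C-1}\frac1{D-i}\le\frac{C}{D-C}$. Hence $V_0-\mathbb EQ_0\le s$ and $\Phi_0\le\frac{C^2}{D-C}\le1$. We establish three properties.

*(i) Always $c^n\ge\pi^n$.* Let $Z$ be the $C$-th largest score of the other files. Then $Q_t\le\max\{Z,v^n-\xi^n\}$, so

$$(v^n-Q_t)^+\ge\min\{\xi^n,(v^n-Z)^+\}.$$

The right side has mean $\mathbb E[1-e^{-(v^n-Z)^+}]=\pi^n$.

*(ii) After slot $t$, $\pi^{n_t}\ge q$ and $c^{n_t}\le s$.* Since $Z_t\le V_t$, we have $1-\pi^{n_t}=\mathbb Ee^{Z_t-V_t}\le e^{-s}=1-q$.

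Also $c^{n_t}=V_t-\mathbb EQ_t$. If $V_t=V_{t-1}$, this is at most $s$ by induction, since $Q_t\ge Q_{t-1}$. Otherwise $V_t=s+\ln\mathbb Ee^{Z_t}$, and Lemma 3 gives the bound.

*(iii) In slot $t$, each credit other than that of $n_t$ falls by at most $\rho_t$, and $\sum_{n\ne n_t}(c^n-\pi^n)$ falls by exactly $(C-1)\rho_t$.* The first statement is immediate. For the second, let $A$ and $K$ refer to the files other than $n_t$. Their credits fall in total by $\mathbb E\int_{Q_{t-1}}^{Q_t}A(r)\,dr$. Their caching probabilities fall in total by the probability that $n_t$ enters the cache.

Condition on $\xi^{n_t}$, and let $a\le a'$ be the old and new scores of $n_t$. Up to null events, the file enters exactly when $a<Z_t<a'$. Moreover, $Q_{t-1}\le r<Q_t$ holds exactly when $a\le r<a'$ and $K(r)=C-1$. By Lemma 2, the entry probability is

$$\mathbb E\int_{Q_{t-1}}^{Q_t}\big(A(r)-C+1\big)\,dr .$$

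Subtracting proves (iii).

Now let $(b_t,p_t)$ and $(\hat c_t,\hat\pi_t)$ be the credit and caching probability of $n_t$ before and after the update in slot $t$. From (iii), $\Phi_0\le1$ and $\Phi_T\ge0$, we get

$$(C-1)\sum_t\rho_t+\sum_t(b_t-p_t)\le1+\sum_t(\hat c_t-\hat\pi_t).$$

Also $b_{t^+}\ge\hat c_t-\sum_{t<\tau<t^+}\rho_\tau$, so (6) gives

$$\sum_tz_tb_t\ge\sum_tk_t\hat c_t-(C-1)\sum_t\rho_t .$$

By (i), $z_tp_t\ge z_tb_t-(b_t-p_t)$. Combining these three inequalities,

$$\sum_tz_tp_t\ge\sum_t\big[\hat\pi_t-(1-k_t)\hat c_t\big]-1.$$

Property (ii) and $\sum_tk_t=\sum_tz_t$ complete the proof. ∎

### C. Relation to Other Policies

Learned policies such as Hawkeye [20] train a classifier to predict the clairvoyant's keep labels, and [21] analyzes paging with such one-bit predictions. ECA accepts a predicted *probability* as its admission level.

**Corollary 2 (Regret and Cross-Entropy).** *Let $k_t$ be the keep labels of the plan in Corollary 1. For any predictions $q_t\in(0,1)$, ECA satisfies*

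$$T(u^*-u)\le\sum_t\Big[k_t\ln\frac1{q_t}+(1-k_t)\ln\frac1{1-q_t}\Big].$$

*Proof.* Theorem 2 bounds the left side by $\sum_t[k_t-q_t+(1-k_t)s_t]$. Now use $k_t-q_t\le k_t(1-q_t)\le k_t\ln(1/q_t)$. ∎

Thus each nat of prediction loss costs at most one extra miss, at every cache size.

## V. Bipartite Online Caching

### A. Bipartite Caching Model

We use the network model of [1], [2]. There are $J$ caches with positive integer capacities $C_j$. Location $i$ reaches a set $\mathcal J(i)$ of caches, and $d=\max_i|\mathcal J(i)|$ is the *degree*.

In slot $t$, file $n_t$ is requested at location $i_t$, and we say that the caches in $\mathcal J(i_t)$ *hear* the request. Coded fractions from different caches complement each other. With utilities $w^{n,i,j}\in[0,1]$, the request is routed optimally:

$$f_t(y)=\max\Big\{\sum_{j\in\mathcal J(i_t)}w^{n_t,i_t,j}\lambda^j:\ \ 0\le\lambda^j\le y^{n_t,j},\ \ \sum_j\lambda^j\le1\Big\}.$$

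A schedule is *reactive* if it starts empty and $y^{n,j}$ increases only when cache $j$ hears a request for $n$. This includes BSA and the policies of [14], [15]. We define $u$, $u^*$ and $R_T$ as before.

### B. Independent Caches

**Theorem 4 (Network Guarantee).** *Fix any network of degree $d$ and any request sequence, and let $s=s(q)$. If every cache runs ECA($q$) on the requests it hears, then*

$$u\ge su^*-d(s-q).$$

*For $q=u^*/d$ this is $u\ge F_d(u^*)$. If instead every cache runs NLRU and $C=\min_jC_j\ge2$, then*

$$u\ge su^*-d'(s-q)-\frac{2J}T,\qquad d'=\frac{C}{C-1}\,d .$$

*Proof.* Let $\lambda_t^j$ be the clairvoyant's routing, and put $z_t^j=w^{n_t,i_t,j}\lambda_t^j$. On the $T_j$ slots heard by cache $j$, the vector $z^j$ is a plan for that cache. Moreover $\sum_{j,t}z_t^j=Tu^*$ and $\sum_jT_j\le dT$.

The routing $\lambda_t^j\,y_t^{n_t,j}$ is feasible for the online configuration $y_t$: each entry is at most $y_t^{n_t,j}$, and the entries sum to at most 1. Hence, by (3),

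$$\sum_tf_t(y_t)\ \ge\ \sum_j\sum_tz_t^j\,y_t^{n_t,j}\ \ge\ sTu^*-(s-q)\,dT .$$

For NLRU, apply Theorem 3 to the plans $(1-1/C)z^j$. They satisfy (6) because $(1-1/C)C_j\le C_j-1$. Sum over $j$ and divide by $1-1/C\ge1/2$. ∎

### C. Matching Lower Bound

**Theorem 5 (Network Lower Bound).** *Let $w\equiv1$, $d\ge2$, $x\in(0,1)$ and $\varepsilon>0$. There is a network of degree $d$ with the following property. For every sufficiently large common capacity $C$ there is a library such that, for all sufficiently large $T$, every policy has a request sequence with*

$$u^*\ge x\qquad\text{and}\qquad u(\sigma)\le F_d(x)+\varepsilon.$$

The policy may be centralized, coded and non-reactive, while the clairvoyant uses whole files. Every cache will see uniform i.i.d. traffic. We couple these streams so that the clairvoyant's hits at different caches rarely coincide.

*Proof.* Choose $x<x_1<x_2<1$ and $\gamma>F(x_2/d)$ with $d\gamma<F_d(x)+\varepsilon/2$. Take $d$ groups of $M=dm$ caches each, where $m$ is large. Create one location for every way of selecting one cache from each group. Let $N$ and $L$ be as in Lemma 1 with $q=x_2/d$.

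*The requests.* In slot $t$, draw $n_t\in\mathcal N$ and $\theta_t\in\{0,\dots,M-1\}$ uniformly, independently of each other and of the past. In each group $g\in\{0,\dots,d-1\}$, rank the caches from $0$ to $M-1$ by how recently they heard a request for $n_t$. The most recent comes first, and caches that never heard one come last, in index order.

Let $j_t^g$ be the cache of rank $(\theta_t+gm)\bmod M$. The request arrives at location $(j_t^0,\dots,j_t^{d-1})$.

*The online policy.* Given the past and $n_t$, each $j_t^g$ is uniform in its group. So for each $g$, the pair $(n_t,j_t^g)$ is uniform and independent of the entire past. Every policy therefore has

$$\mathbb Ef_t(y_t)\le\sum_g\mathbb E\,y_t^{n_t,j_t^g}\le\frac{dC}N\ \longrightarrow\ d\gamma .$$

*The clairvoyant.* Lemma 1 applies to each group separately. Together, the $d$ schedules serve every slot that is recent in some group, with at most $d\delta_CT$ exceptions in expectation. It remains to count these slots.

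Let $X_t^g$ be the number of caches in group $g$ that heard a request for $n_t$ in the preceding $L$ slots. Slot $t$ is recent in group $g$ exactly when the rank of $j_t^g$ is below $X_t^g$.

For $t>L$ and given $n_t$, the variable $X_t^g$ counts the occupied bins among $M$ specified bins, after $L$ uniform throws into $NM$ bins. Its mean is at least $Mq=x_2m$. Its variance is at most $M$, since occupancy indicators are negatively correlated. Thus

$$\mathbb P\Big(\min_gX_t^g<x_1m\Big)\le\frac{d^2}{(x_2-x_1)^2\,m}. \tag{8}$$

One of the $d$ selected ranks equals $\theta_t\bmod m$. Outside the event in (8), slot $t$ is therefore recent in some group whenever $(\theta_t\bmod m)<x_1m$. These last events are independent across slots, and each has probability at least $x_1$.

Take $m$, then $C$, then $T$ large. The law of large numbers and Markov's inequality make $\mathbb P(u^*\ge x)$ arbitrarily close to 1. Conditioning on this event, as in Theorem 1, completes the proof. ∎

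**Corollary 3 (Regret of Bipartite Caching).** *With the supremum taken over networks of degree $d$ and their capacities,*

$$\sup\ \limsup_{T\to\infty}\ \inf_\sigma\frac{R_T(\sigma)}T=\begin{cases}1/e,&d=1,\\[4pt](d-1)\ln\dfrac d{d-1},&d\ge2.\end{cases}$$

*Independent copies of ECA meet this bound for every $T$, with $q=1-1/e$ if $d=1$ and $q=1/d$ otherwise.*

*Proof.* For $d=1$, use Theorem 4 with $s=1$ and Corollary 1. For $d\ge2$ and $q=1/d$ we have $s\le1$, so Theorem 4 gives

$$u^*-u\le(1-s)u^*+ds-1\le(d-1)s.$$

Theorem 5 with $x\to1$ gives the matching value $1-F_d(1)=(d-1)s$. ∎

### D. A Universal Policy

Corollary 3 needs no tuning, but attaining the entire curve requires $q\approx u^*/d$. A central controller can learn this value by the combination method of Blum and Burch [22]. Let $C_\Sigma=\sum_jC_j$.

**Theorem 6 (Universal Policy).** *Given a network, a horizon $T\ge2$ and any reactive policy $\sigma_0$, there is a reactive policy that satisfies, on every sequence,*

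$$u\ge F_d(u^*)-O\big(\sqrt{C_\Sigma/T}\,\ln T\big)\qquad\text{and}\qquad u\ge u(\sigma_0)-O\big(\sqrt{C_\Sigma/T}\big),$$

*with absolute constants. If $\sigma_0$ is whole-file and all $C_j\ge2$, the same holds for a whole-file policy, with $d'$ in place of $d$.*

Taking OGA or BSA as $\sigma_0$ preserves the order of their static regret bounds in [1].

*Proof.* Assume $T\ge C_\Sigma$, since otherwise the claims are trivial. Simulate $\sigma_0$ and the policies $\sigma_k$ of Theorem 4 with $q=k/T$, for $1\le k<T$.

The guarantee $su^*-d(s-q)$ equals $dq-(d-u^*)s(q)$. Rounding $q=u^*/d$ down to a multiple of $1/T$ thus loses at most $d/T\le C_\Sigma/T$. The guarantee at $q=0$ is zero and holds for any policy.

Give $\sigma_0$ prior weight $\mu_0=1/2$, and divide the remainder equally among the others. Let $P_t(k)$ be proportional to $\mu_k\exp\big(\eta\sum_{\tau<t}f_\tau(y_\tau(\sigma_k))\big)$. By the exponential weights bound [23], a leader drawn from $P_t$ in each slot has expected total utility at least that of any $\sigma_k$ minus

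$$\frac{\ln(1/\mu_k)}{\eta}+\frac{\eta T}8.$$

Since $P_{t+1}\ge e^{-\eta}P_t$, the draws can be coupled so that the leader changes with probability at most $\eta$ per slot.

We follow the leader reactively. After slot $t$, the coordinates $(n_t,j)$ with $j\in\mathcal J(i_t)$ take the values prescribed by the next leader. Every other coordinate takes the minimum of its present and prescribed values. This configuration is dominated by the leader's, so it is feasible.

Call the total shortfall from the leader's configuration the *deficit*. The utility lost in a slot is at most the deficit on the requested coordinates, and that part of the deficit is then erased. Because all simulated policies are reactive, new deficit appears only when the leader changes, and then at most $C_\Sigma$ of it. The expected total loss is at most $\eta C_\Sigma T$.

Choosing $\eta=(C_\Sigma T)^{-1/2}$ proves both bounds. The construction preserves whole files, and the whole-file case follows in the same way from $d'\le2d$ and $J\le C_\Sigma$. ∎

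## VI. Conclusions

We determined the worst-case value of foresight in caching: a clairvoyant hit ratio $x$ translates into an online hit ratio $F_d(x)$, and no more. For large caches, coding, coordination and prefetching do not improve the minimax regret.

Our guarantees hold on every network, while our lower bounds use large capacities and a worst-case graph of each degree. The exact curve of a given graph or a given finite capacity remains open.
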